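# How Many Inner Steps Can a Target-based Surrogate Afford?

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic surrogate optimization (SSO; Lavington et al., 2023) makes one expensive gradient query on a mini-batch, then takes $m$ cheap steps on a quadratic surrogate in the space of predictions. We ask how large $m$ can be. For interpolating linear models whose per-example losses have condition number $\kappa$, the answer is exact. With the standard inner step-size, SSO converges on every problem for small enough target step-sizes if and only if
$$(\sqrt m-1)(\sqrt\kappa-1)\le 2 .$$
Past this threshold, for every batch-size $b\ge2$, there is a two-dimensional problem on which it diverges almost surely, even though each surrogate upper-bounds its mini-batch loss. For $\kappa\ge34$, two inner steps are already too many. We then characterize the scale-invariant surrogates that tolerate every $m$: they must be flat on an interval whose endpoints have ratio at least $\kappa$. One such surrogate still upper-bounds the loss, converges linearly for all $m$ and $b$, and needs $O(\kappa^2\log(1/\epsilon))$ oracle calls once $m$ and $b$ are large. The factor $\kappa^2$ is optimal among the upper bounds in this class that tolerate every $m$.

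## 1 Introduction

In imitation learning and related problems, differentiating the loss with respect to the predictions is expensive, while differentiating the model is cheap. The SSO algorithm of Lavington et al. (2023) exploits this. It queries the loss once on a mini-batch, builds a quadratic upper bound in the predictions (the *targets*), and runs $m$ steps of gradient descent (GD) on that bound. With $m=1$ it is SGD, and its purpose is to make $m$ large.

Existing analyses treat the inner loop as an approximate projection, so that a larger $m$ only reduces an error term. Lavington et al. prove convergence to a neighbourhood of the solution and argue that the neighbourhood disappears under interpolation. D'Orazio et al. (2025) require a sufficient decrease of the surrogate. Their stochastic result assumes that every target vector is realizable, and it regularizes all targets, including the unsampled ones. The effect of the inner-loop length has been studied for temporal-difference learning (Fellows et al., 2023) and variational inequalities (arXiv:2612.06909), where the underlying operator need not be a gradient. Data echoing (Agarwal et al., 2020) also reuses a batch, but it queries the true loss at each step.

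The closest work concerns exact or ridge-regularized inner solves, that is, block Kaczmarz and subsampled natural gradient methods. Goldshlager et al. (2025a) show that nearly parallel rows can cause a large bias on inconsistent least-squares problems. Goldshlager et al. (2025b) identify the difficulty of writing the expected step as a preconditioned gradient, and obtain guarantees under volume sampling. To our recollection, an early version of that paper also reports unstable quadratic instances, so we claim no priority for instability at $m=\infty$ as such. We know of no earlier threshold in $m$ for SSO, and no characterization of the surrogates that avoid one. Our contributions are as follows.

**An exact threshold**: In Section 3, we show that the quadratic surrogate is safe exactly when $(\sqrt m-1)(\sqrt\kappa-1)\le2$ (Theorem 3.1). The inequality is Strang's (1962) criterion for positivity of a symmetrized product of two matrices; see also Gustafson (1968). The new step is to show that one batch violating it can force almost sure divergence under uniform sampling (Lemma 3.2).

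**Interpolation is not enough**: We give four whitened, unit-norm data points on which mini-batch SSO diverges for all large $m$ and all step-sizes (Proposition 3.3).

**A characterization of safe surrogates**: In Section 4, we prove that a scale-invariant surrogate is safe for every $m$ if and only if it has a wide enough flat bottom (Theorem 4.1). No strictly convex one qualifies.

**A surrogate that benefits from large $m$**: For an explicit flat surrogate, we prove a linear rate for every $m$ and $b$ under uniform sampling (Theorem 4.2). Up to logarithms, the rate improves linearly in $\min\{m,b\}$ until it no longer depends on the features. Proposition 4.3 matches the limiting rate.

## 2 Problem Formulation

A *problem* is an objective $h(\theta)=\frac1n\sum_{i=1}^n\ell_i(\langle x_i,\theta\rangle)$ with the following properties.

- Each $\ell_i:\mathbb R\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth, with minimum value $0$. We set $\kappa=L/\mu$.
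- The $x_i$ are nonzero and span $\mathbb R^d$. Otherwise one restricts to their span.
- Interpolation holds: $h(\theta^*)=0$ for some $\theta^*$.

Write $e=\theta-\theta^*$, $r_i=\langle x_i,e\rangle$ and $g_i=\ell_i'(\langle x_i,\theta\rangle)$. Then
$$g_i=D_ir_i\quad\text{for some }D_i\in[\mu,L].\tag{1}$$
Let $R=\max_i\|x_i\|$ and $\Sigma=\frac1n\sum_ix_ix_i^\top$. Let $\mu_\theta$ be the strong convexity constant of $h$, and $\kappa_\theta=LR^2/\mu_\theta$.

Each iteration independently draws a uniform subset $B$ of $b$ indices. We write $X_B$ for its feature matrix, and $h_B,\Sigma_B$ for the batch averages. One oracle call returns $g_B=(g_i)_{i\in B}$.

**Surrogates.** A *profile* is a convex, $1$-smooth function $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$ and $\phi'(0)=-1$ that attains its minimum. Its minimizers form an interval with endpoints $1\le a\le a'\le\infty$. Put $\psi(s,g)=g^2\phi(s/g)$ for $g\ne0$, and $\psi(s,0)=s^2/2$. With target step-size $\eta_t$, the surrogate for $h_B(\theta_t-\Delta)-h_B(\theta_t)$ is
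$$F(\Delta)=\frac1{b\eta_t}\sum_{i\in B}\psi\big(\langle x_i,\Delta\rangle,\ \eta_tg_i\big).$$
These surrogates are scale-invariant: multiplying $g_B$ by a constant multiplies the update by the same constant.

*Example*: The *quadratic profile* $\phi(\sigma)=\sigma^2/2-\sigma$ has $a=a'=1$. It gives the SSO surrogate $F(\Delta)=-\langle\nabla h_B,\Delta\rangle+\frac1{2\eta_t}\Delta^\top\Sigma_B\Delta$, which is an upper bound when $\eta_t\le1/L$.

**Algorithm.** The function $F$ is $L_g$-smooth with $L_g=\|X_B\|^2/(b\eta_t)$. Starting from $\Delta_0=0$, take $m$ GD steps on $F$ with step-size $c/L_g$, and set $\theta_{t+1}=\theta_t-\Delta_m$. Here $c\in(0,1]$, and $c=1$ is the standard choice.

Let $\psi'$ be the derivative in $s$, applied coordinatewise, and let $K_B=X_BX_B^\top/\|X_B\|^2$. Substituting $\Delta_k=\eta_tX_B^\top v_k/\|X_B\|^2$ gives
$$e_{t+1}=e_t-\eta_t\frac{X_B^\top V(K_B,g_B)}{\|X_B\|^2},\tag{2}$$
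where $V(K,g)=v_m$ is defined by $v_0=0$ and $v_{k+1}=v_k-c\,\psi'(Kv_k,g)$.

Fix $\mu,L,b$ and $c$. We call $(\phi,m)$ **safe** if, on every problem, all sufficiently small constant $\eta$ give $\mathbb E\|e_T\|^2\to0$ from every initialization. The bound on $\eta$ may depend on the problem. Step-size sequences are deterministic throughout, and $S_T=\sum_{t<T}\eta_t$.

## 3 Quadratic Surrogates

For $\kappa>1$, define
$$m^*(\kappa)=\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^2,\qquad \chi=\frac{cm}{1-(1-c)^m}.$$
For $c=1$ we have $\chi=m$, and $m\le m^*(\kappa)$ is the inequality in the abstract. The following theorem is proved in Appendix B.

**Theorem 3.1.** *Let $\kappa>1$ and $b\ge2$. The quadratic profile is safe if and only if $\chi\le m^*(\kappa)$. More precisely:*

*(a) **Convergence**: If $\chi\le m^*(\kappa)$, every problem has a constant $\gamma>0$ such that, for all constant $\eta\le\gamma/(mL^2)$,*
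$$\mathbb E\|e_T\|^2\le\big(1-\eta\gamma\lambda_{\min}(\Sigma)/R^2\big)^T\|e_0\|^2 .$$

*(b) **Divergence**: If $\chi>m^*(\kappa)$, there are $\nu>0$ and a problem with $d=2$, quadratic losses and strongly convex surrogates, with the following property. For every sequence $\eta_t\in(0,1/L]$ with $S_T\to\infty$, and Lebesgue-almost every $\theta_0$,*
$$\liminf_{T\to\infty}\frac{\ln\|e_T\|}{S_T}\ge\nu\quad\text{almost surely}.\tag{3}$$

With $c=1$, the budget is small:

| $\kappa$ | 2 | 4 | 9 | 25 | $\ge34$ |
|---|---|---|---|---|---|
| largest safe $m$ | 33 | 9 | 4 | 2 | 1 |

Shorter inner steps cannot buy a long inner loop, since safety forces $cm\le\chi\le m^*(\kappa)$. The failure is absent in the three most familiar cases. For $b=1$ or $\kappa=1$, the proof of (a) works for every $m$. For the full batch, majorization guarantees descent.

*Example*: Take $\mu=1$, $L=36$, $m=2$ and $c=1$. Two nearly identical feature vectors have $K_B\approx K_0:=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}$. Suppose their residuals are $r=(1,6)$ and their gradients are $g=(36,6)$. The first inner step moves both predictions together, so the second prediction overshoots its target. The next step pulls it back, giving $V(K_0,g)=(51,-9)$. The second gradient has changed sign, and $\langle r,V\rangle=-3$. By (2), the update moves away from $\theta^*$ for every $\eta$.

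One bad batch does not by itself imply divergence, because the other batches could compensate. The next lemma (proved in Appendix B.1) embeds it in a problem where they do not.

**Lemma 3.2.** *Let $\phi$ be any profile. Suppose that for some $\varrho>1$,*
$$\langle r,V(K_0,g)\rangle<0,\qquad r=(1,\varrho),\quad g=(L,\mu\varrho).\tag{4}$$
*Then for every $b\ge2$ there is a problem with $d=2$ and quadratic losses in which every $X_B$ has rank two, together with $\nu>0$ and a nonempty open cone of initial errors. From this cone, (3) holds for all sequences $\eta_t\in(0,1/(aL)]$ with $S_T\to\infty$.*

The construction uses features of very different norms and an inner step-size adapted to the batch. Removing both changes the threshold by at most a constant factor (proof in Appendix B.3).

**Proposition 3.3.** *Let $\kappa>1$ and $m_0=\lceil100(\frac{\kappa+1}{\kappa-1})^2\rceil$, so that $m_0\le100\,m^*(\kappa)+1$. There is a problem with $n=4$, $d=2$, unit-norm features and $\Sigma=I/2$, and an $e_0\neq0$, with the following property. For $b=2$, the quadratic profile, the batch-independent inner step-size $\eta_t\le1/L_g$, every $m\in[m_0,\infty]$ and all $\eta_t>0$,*
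$$\|\mathbb Ee_T\|\ge\|e_0\|\prod_{t<T}(1+\eta_tL/20).$$

This shows that the interpolation claim of Lavington et al. (2023) does not hold for mini-batches. Their error term $\zeta_t^2$ measures disagreement between the minimizers of the *surrogates*, whereas interpolation only makes the minimizers of the *losses* agree. Their main theorem assumes a bound on the projection errors and is not contradicted.

## 4 General Surrogates

By (1), a gradient locates the residual $r_i$ only within the segment between $g_i/L$ and $g_i/\mu$. The quadratic surrogate commits to a single displacement and penalizes overshooting it. A safe surrogate has to accept a scaled copy of the whole segment.

### 4.1 Theoretical Results

The results of this section are proved in Appendix C.

**Theorem 4.1.** *Let $b\ge2$. A profile is safe for every $m$ if and only if $a'\ge\kappa a$. More precisely:*

*(a) **Wide bottom**: If $a'\ge\kappa a$ and $\eta\le1/(aL)$, then for every $m$, $\|e_t\|$ is nonincreasing on every sample path, and*
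$$\mathbb E\|e_T\|^2\le(1-c\eta\mu_\theta/R^2)^T\|e_0\|^2 .$$

*(b) **Narrow bottom**: If $a'<\kappa a$, the conclusion of Lemma 3.2 holds for every sufficiently large $m$.*

*Example*: The one-sided profile $\frac12(1-\sigma)_+^2-\frac12$ ignores overshooting. With $\eta=1/L$ it converges for all $m$ and $\kappa$, and it needs no knowledge of $\mu$. It resembles the clipping in PPO (Schulman et al., 2017).

Flat regions are an old device, as in the $\epsilon$-insensitive loss (Vapnik, 1995). Part (a) uses the monotonicity argument of relaxation methods for linear inequalities (Motzkin and Schoenberg, 1954). Hanke (1997) obtains a similar monotonicity in inverse problems by deliberately under-solving each linearized subproblem. Part (b) shows that flatness is necessary here, and identifies the exact width.

Part (a) gives an SGD-like rate with no gain from $m$. To obtain a gain, we use the narrowest permitted bottom:
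$$\phi_\kappa(\sigma)=\tfrac12\operatorname{dist}(\sigma,[1,\kappa])^2-\tfrac12 .$$
This regresses each prediction onto an interval instead of a point. It needs the same oracle calls and memory as SSO, and it equals the quadratic profile when $\kappa=1$.

**Theorem 4.2.** *Use $\phi_\kappa$ with $c=1$ and $\eta=\frac1{(1+\kappa)L}$. Every surrogate is a global upper bound on its mini-batch loss. For all $m\ge1$ and $1\le b\le n$,*
$$\mathbb Eh(\theta_T)\le N\Big(1-\frac1{8\kappa^2N}\Big)^Th(\theta_0),\qquad N=1+\frac{\kappa_\theta}m+\frac{34\,\kappa_\theta\ln(16\kappa_\theta)}b .$$
*For $b=n$, the last term of $N$ can be dropped.*

The factor $\kappa^2$ is the cost of being both safe and an upper bound.

**Proposition 4.3.** *Let $\kappa\ge2$ and $b\ge2$. Suppose $\phi$ is safe for every $m$, and that each $\eta_t$ makes the surrogate an upper bound on every problem. Then there is a problem with $d=1$ on which, for every $m$,*
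$$h(\theta_T)\ge(1-2/\kappa^2)^{2T}h(\theta_0).$$

### 4.2 Benefits of Flat Surrogates

Let $\operatorname{cond}(\Sigma)$ be the condition number of the features. Consider quadratic SSO within its safe budget, with the full batch, $\eta\le1/L$ and $\ell_i(z)=Lz^2/2$. Each iteration multiplies the error along the bottom eigenvector of $\Sigma$ by at least $1-m^*(\kappa)/\operatorname{cond}(\Sigma)$. So its rate exceeds that of GD by a factor of at most $m^*(\kappa)$, however ill-conditioned the features are.

The flat surrogate has no such ceiling. It needs $O(\kappa^2N\log(N/\epsilon))$ oracle calls for relative accuracy $\epsilon$. This becomes $O(\kappa^2\log(1/\epsilon))$ once $m\ge\kappa_\theta$ and $b\ge\min\{n,\kappa_\theta\ln(16\kappa_\theta)\}$. The algorithm does not need to know $\kappa_\theta$, and it still converges if $b$ is too small for the chosen $m$.

## 5 Discussion

With mini-batches, upper-bounding the loss is neither sufficient for safety (Theorem 3.1) nor necessary (the one-sided profile). Safety for all $m$ is decided by the surrogate's set of minimizers.

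Our results are worst-case statements about linear models under interpolation, and they do not conflict with the good empirical performance reported for SSO. Proposition 4.3 concerns upper bounds of the form in Section 2. Methods outside that class, such as subsampled Newton methods with a separate batch for the preconditioner (Bollapragada et al., 2019), are not subject to it. We leave open whether a safe profile that is not an upper bound can reach $O(\kappa\log(1/\epsilon))$ calls, and what the exact threshold is for a batch-independent inner step-size.

## Organization of the Appendix

- A: Standard Facts
- B: Proofs for Quadratic Surrogates
- C: Proofs for General Surrogates

## A Standard Facts

**(F1)** (Nesterov, 2003, Theorem 2.1.5.) Let $F$ be convex and $L_g$-smooth with minimizer $\Delta^*$, and put $J=\langle\nabla F(\Delta),\Delta-\Delta^*\rangle$. Then
$$J\ge\frac{\|\nabla F(\Delta)\|^2}{L_g},\qquad J\ge F(\Delta)-\min F+\frac{\|\nabla F(\Delta)\|^2}{2L_g}.$$

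**(F2)** Consider a convex, $1$-smooth function of one variable that has a minimizer. GD with step-size $c\le1$ converges monotonically to the minimizer nearest the starting point. This holds because the GD map is continuous and nondecreasing, and its fixed points are the minimizers. In particular, the $m$-th iterate $\sigma_m$ on a profile, started from $0$, lies in $[c,a]$.

**(F3)** (Kantorovich inequality.) A positive definite matrix with condition number at most $k$ turns each nonzero vector by an angle of at most $\vartheta(k)=\arcsin\frac{k-1}{k+1}$.

**(F4)** (Tropp, 2011, Theorem 2.2.) Let $Y_1,\dots,Y_n\succeq0$ be $d\times d$ matrices with average $I$ and norms at most $U$. For a uniform $b$-subset $B$,
$$\Pr\Big[\lambda_{\min}\Big(\frac1b\sum_{i\in B}Y_i\Big)\le\frac12\Big]\le d\exp\Big(-\frac b{8U}\Big).$$

**Lemma A.1.** *The map $V(K,g)$ is homogeneous of degree one in $g$. For $\|K\|,\|K'\|\le1$,*
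$$\|V(K,g)\|\le2^m\|g\|,\qquad\|V(K,g)-V(K',g)\|\le4^m\|K-K'\|\,\|g\| .$$
*Moreover, $V(K,\cdot)$ is continuous at $0$ and at every $g$ with no zero coordinate.*

*Proof.* The function $\psi'$ is jointly homogeneous of degree one, $1$-Lipschitz in $s$, and continuous where $g\ne0$. Also $\psi'(0,g)=-g$. Hence
$$\|v_{k+1}\|\le2\|v_k\|+\|g\|,\qquad\|v_{k+1}-v'_{k+1}\|\le2\|v_k-v_k'\|+\|K-K'\|\|v_k\| .$$
All claims follow by induction on $k$, with continuity at $0$ following from the first bound. ∎

## B Proofs for Quadratic Surrogates

### B.1 Proof of Lemma 3.2

This proof applies to every profile. Let $\theta^*=0$, $\ell_i(z)=D_iz^2/2$ and $x_i=(\delta q_i,u_i)$, with the following values.

| index | $(q_i,u_i)$ | $D_i$ |
|---|---|---|
| $i=1$ | $(1,1)/\sqrt2$ | $L$ |
| $2\le i\le b$ | $(\varrho,1)/\sqrt{2(b-1)}$ | $\mu$ |
| $b<i\le n$ (heavy rows) | $(i,M)$ | $\mu$ |

We choose $\delta$, then $n$, then $M$. For $M>n$, at most $b-1$ rows share a direction, so every batch has rank two.

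The batch $B^*=\{1,\dots,b\}$ will expand the first coordinate of the error. Every other batch will contract the second coordinate and barely affect the first.

Write $e=y\,(1/\delta,w)$ with $y>0$. Then $g_i=yG_i(w)$, where $G_i(w)=D_i(q_i+wu_i)$. By (2) and homogeneity,
$$y_+=y\big(1-\eta\delta^2P_B(w)\big),\qquad w_+=\frac{w-\eta Q_B(w)}{1-\eta\delta^2P_B(w)},\tag{5}$$
where
$$P_B(w)=\frac{\langle q_B,V(K_B,G_B(w))\rangle}{\|X_B\|^2},\qquad Q_B(w)=\frac{\langle u_B,V(K_B,G_B(w))\rangle}{\|X_B\|^2}.$$
Throughout, $0<\eta\le1/(aL)$ and $\lambda=c\mu/2$, so $\lambda\eta\le1/2$.

**Step 1: the batch $B^*$.** Let $P^0,Q^0$ denote $P_{B^*},Q_{B^*}$ evaluated at $\delta=0$. There $K_{B^*}=uu^\top$, where $u=u_{B^*}$ is a unit vector. The numbers $\langle u,v_k\rangle$ are the GD iterates on the convex, $1$-smooth function
$$\sigma\mapsto\sum_{i\le b}\psi(\sigma u_i,G_i(w)),$$
and $Q^0(w)$ is the $m$-th of them.

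If $|w|\ge2\varrho$, then $G_i(w)/(u_iw)\in[\mu/2,3L/2]$ for all $i\le b$. For $w\ge2\varrho$, the first iterate is therefore at least $\lambda w$, and the derivative is nonnegative at $\sigma=\frac32aLw$. By (F2), $Q^0(w)/w\in[\lambda,\frac32aL]$. The same holds for $w\le-2\varrho$, because $\psi'$ is jointly odd. Thus $|w-\eta Q^0(w)|\le(1-\lambda\eta)|w|$ for $|w|\ge2\varrho$.

On $[-2\varrho,2\varrho]$, the function $Q^0$ is bounded by Lemma A.1. So there is a constant $C_1\geq 0$ with
$$|w-\eta Q^0(w)|\le(1-\lambda\eta)|w|+C_1\eta\quad\text{for all }w .$$
Set $W=(C_1+1)/\lambda$.

By homogeneity, the $b-1$ identical rows act as the single row $(\varrho,1)/\sqrt2$. Hence $P^0(0)=\frac12\langle r,V(K_0,g)\rangle$, which is negative by (4). By Lemma A.1, $P^0$ is continuous at $0$ and bounded on $[-W,W]$. So there are $\beta,C_2>0$ with $-P^0(w)\ge2\beta-C_2|w|$ on $[-W,W]$.

As $\delta\to0$, Lemma A.1 gives $P_{B^*}\to P^0$ and $Q_{B^*}\to Q^0$ uniformly on $[-W,W]$. By (5), uniformly in $\eta$ and $|w|\le W$,
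$$w_+=w-\eta Q^0(w)+\eta\,o(1),\qquad\ln(y_+/y)=-\eta\delta^2\big(P^0(w)+o(1)\big).$$
Fix $\delta>0$ so small that, on $B^*$ and for $|w|\le W$, we have $y_+>0$ and
$$|w_+|\le(1-\lambda\eta)|w|+\lambda W\eta,\qquad\ln(y_+/y)\ge\eta\delta^2(\beta-C_2|w|).\tag{6}$$
None of these constants depends on $n$ or $M$. Fix $n>b$ such that $p:=\binom nb^{-1}\le\beta/(4C_2W)$.

**Step 2: the other batches.** Any $B\ne B^*$ contains $j\ge1$ heavy rows. Let $\iota\in\{0,1\}^B$ indicate them. As $M\to\infty$,
$$\frac{q_B}M\to0,\quad\frac{u_B}M\to\iota,\quad\frac{\|X_B\|^2}{M^2}\to j,\quad K_B\to\frac{\iota\iota^\top}j,\quad\frac{G_B(w)}M\to\mu w\,\iota,$$
where the last limit is uniform on $[-W,W]$. By Lemma A.1, $P_B\to0$ uniformly.

The heavy coordinates of $V(\iota\iota^\top/j,g)$ depend only on the heavy coordinates of $g$. When the latter all equal $\mu w$, the former all equal $\sigma_m\mu w$. By Lemma A.1, this dependence is continuous at each such point, including $w=0$. These points form a compact set, so $Q_B(w)\to\sigma_m\mu w$ uniformly on $[-W,W]$.

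Now $\lambda\eta\le\eta\sigma_m\mu\le1$, and there are finitely many batches. We can therefore fix $M>n$ such that, for all $B\ne B^*$ and $|w|\le W$, we have $y_+>0$ and
$$|w_+|\le(1-\lambda\eta)|w|+p\lambda W\eta,\qquad\ln(y_+/y)\ge-\eta\delta^2p\beta/4.\tag{7}$$

**Step 3: averaging.** By (6) and (7), the cone $\{y>0,\ |w|\le W\}$ is invariant. Start in its interior, and let $I_t$ indicate that $B^*$ is drawn at time $t$.

For any uniformly bounded sequence $Z_t$ determined before the $t$-th draw,
$$\sum_{t<T}\eta_t(I_t-p)Z_t=o(S_T)\quad\text{almost surely}.\tag{8}$$
Indeed, the step-sizes are bounded, so $\sum_t\eta_t^2/S_{t+1}^2<\infty$. Martingale convergence and Kronecker's lemma then give (8).

Summing $|w_{t+1}|\le(1-\lambda\eta_t)|w_t|+\lambda W\eta_t(I_t+p)$ and using (8),
$$\sum_{t<T}\eta_t|w_t|\le2pWS_T+o(S_T).$$
Now sum the logarithmic bounds in (6) and (7), and apply (8) with $Z_t=\beta-C_2|w_t|$:
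$$\ln\frac{y_T}{y_0}\ge\delta^2p\Big(\beta-2pC_2W-\frac\beta4\Big)S_T+o(S_T)\ge\frac{\delta^2p\beta}4S_T+o(S_T).$$
This proves (3) with $\nu=\delta^2p\beta/4$, for the first coordinate of $e_T$ alone. ∎

### B.2 Proof of Theorem 3.1

For the quadratic profile, $V(K,g)=\Gamma(K)g$, where $\Gamma(s)=c\sum_{k<m}(1-cs)^k$. On $[0,1]$ we have $0<\Gamma(s)\le m$ and $s\Gamma(s)\le1$. Also $\Gamma(0)/\Gamma(1)=\chi$, and $\Gamma$ is strictly decreasing when $m\ge2$.

**(a)** The vector $r=X_Be$ lies in the range of $K_B$. Let $\chi_B$ be the condition number of $\Gamma(K_B)$ on that range. If $m\ge2$ then $\chi_B<\chi$, and if $m=1$ then $\chi_B=1$. In both cases $\chi_B<m^*:=m^*(\kappa)$.

Since $\frac{m^*-1}{m^*+1}=\frac{2\sqrt\kappa}{\kappa+1}=\cos\vartheta(\kappa)$, we have $\vartheta(m^*)+\vartheta(\kappa)=\pi/2$. By (1) and (F3), for $r\neq0$ the angle between $\Gamma(K_B)r$ and $g_B$ is at most $\vartheta(\chi_B)+\vartheta(\kappa)<\pi/2$. Therefore
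$$\langle r,\Gamma(K_B)g_B\rangle\ge\gamma\|r\|^2,\qquad\gamma:=\mu\,\Gamma(1)\min_B\cos\big(\vartheta(\chi_B)+\vartheta(\kappa)\big)>0 .$$
Also $g_B^\top\Gamma(K_B)^2K_B\,g_B\le mL^2\|r\|^2$. Expanding (2),
$$\|e_+\|^2\le\|e\|^2-\frac{\eta(2\gamma-\eta mL^2)}{\|X_B\|^2}\|r\|^2\le\|e\|^2-\frac{\eta\gamma}{bR^2}\|X_Be\|^2 .$$
Taking expectations, with $\mathbb E\|X_Be\|^2=b\,e^\top\Sigma e$, proves (a).

The argument works batch by batch, and $\chi\le m$ for every $c$. So for $m\le m^*(\kappa)$ it also covers any batch-independent inner step-size that is at most $1/L_g$ on all batches.

**(b)** Take $\varrho=\sqrt\kappa$, so that $g=\mu\sqrt\kappa\,(\sqrt\kappa,1)$. Since $K_0$ is a projection, $\Gamma(K_0)=\Gamma(1)[\chi I-(\chi-1)K_0]$. Hence
$$\langle r,\Gamma(K_0)g\rangle=\tfrac12\Gamma(1)\mu\sqrt\kappa\,\big[(\sqrt\kappa+1)^2-\chi(\sqrt\kappa-1)^2\big]<0,$$
and Lemma 3.2 applies. It remains to pass from the cone to almost every initialization.

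The update is linear: $e_{t+1}=(I-\eta_tA_B)e_t$. With $H=X_B^\top X_B/\|X_B\|^2$ and $D_B=\operatorname{diag}(D_i)_{i\in B}$,
$$A_B=\Gamma(H)\,X_B^\top D_BX_B/\|X_B\|^2 .$$
Conjugating by $\Gamma(H)^{1/2}$ gives a symmetric matrix between $0$ and $L\,\Gamma(H)H\preceq LI$. So $|\det(I-\eta_tA_B)|\le1$.

Let $e_t$ start in the cone, and let $e'_t$ be any trajectory driven by the same batches. The ratio of first coordinates, $\omega_t=e'_{t,1}/e_{t,1}$, satisfies
$$|\omega_{t+1}-\omega_t|=\frac{\eta_t\,|(A_B)_{12}|\,|\det(e_t,e_t')|}{e_{t,1}\,e_{t+1,1}} .$$
The determinant is bounded. By Step 3 above, almost surely the right side is $O(\eta_t\exp(-\nu S_{t+1}/2))$, which is summable.

Thus $\lim_t\omega_t$ exists for all $e_0'$ simultaneously. It is linear in $e_0'$ and equals $1$ at $e_0'=e_0$, so it vanishes only on a line. Off that random line, $e'_t$ satisfies the bound in (3). Fubini's theorem completes the proof. ∎

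### B.3 Proof of Proposition 3.3

Choose $\omega\in(0,\pi/4)$ with $\sin^2\omega=1/m_0$. Let $\theta^*=0$ and $\ell_i(z)=D_iz^2/2$, with $D=(L,\mu,L,\mu)$ and
$$x_1=(-\sin\omega,\cos\omega),\quad x_2=(\sin\omega,\cos\omega),\quad x_3=(\cos\omega,-\sin\omega),\quad x_4=(\cos\omega,\sin\omega).$$
The update is $e_+=(I-\eta A_B)e$, where
$$A_B=X_B^\top\tilde\Gamma(X_BX_B^\top)D_BX_B,\qquad\tilde\Gamma(s)=\frac{1-(1-s/2)^m}s\le\frac1s .$$
Swapping the two coordinates preserves the problem. So $e_0=(1,1)$ is an eigenvector of $\mathbb EA_B$, with eigenvalue $\frac1{12}\sum_Be_0^\top A_Be_0$. Its residuals are $r_1=r_3=\cos\omega-\sin\omega$ and $r_2=r_4=\cos\omega+\sin\omega$. We bound the six terms of the sum.

- The batches $\{1,3\}$ and $\{2,4\}$ have scalar $D_B$. They contribute at most $2L$ and $2\mu$.
- The batches $\{1,4\}$ and $\{2,3\}$ have orthonormal rows. Each contributes at most $Lr_1^2+\mu r_2^2\le L+\mu$.
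- For $\{1,2\}$ and $\{3,4\}$, the Gram matrix has eigenvalues $2\cos^2\omega$ and $2\sin^2\omega$, with eigenvectors $(1,1)$ and $(1,-1)$.

Each of the last two batches therefore contributes
$$\tfrac12\tilde\Gamma(2\cos^2\omega)(r_1+r_2)(g_1+g_2)+\tfrac12\tilde\Gamma(2\sin^2\omega)(r_1-r_2)(g_1-g_2),$$
which is at most
$$\frac{L+\mu}2-\frac{1-(1-1/m_0)^m}2\big[(L-\mu)\cot\omega-(L+\mu)\big].$$
We have $\cot\omega=\sqrt{m_0-1}\ge9.9\frac{\kappa+1}{\kappa-1}$ and $1-(1-1/m_0)^m\ge0.63$. So this is at most $-2.3(L+\mu)$.

The total is at most $-0.6(L+\mu)$, and the eigenvalue is at most $-L/20$. Since batches are independent, $\mathbb Ee_T=\prod_{t<T}(I-\eta_t\mathbb EA_B)\,e_0$, which gives the claim. ∎

## C Proofs for General Surrogates

**Lemma C.1.** *Suppose $a'\ge\kappa a$ and $\tau:=\eta aL\le1$. Then $\tau e$ minimizes every summand of $F$. The step $\Delta=\Delta_m$ satisfies $\|\Delta\|\le2\tau\|e\|$ and*
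$$\|e\|^2-\|e_+\|^2\ge\Big(\frac1\tau-1\Big)\|\Delta\|^2+\frac{c\eta}{R^2}\max\Big\{\langle\nabla h_B,e\rangle,\ \frac{2m}\tau\big(F(\Delta)-\min F\big)\Big\}.$$

*Proof.* If $g_i\ne0$, then by (1), $\langle x_i,\tau e\rangle/(\eta g_i)=aL/D_i\in[a,\kappa a]$, which minimizes $\phi$. If $g_i=0$, then $r_i=0$, which minimizes $\psi(\cdot,0)$.

Let $\alpha=c/L_g\ge c\eta/R^2$, $d_k=\|\Delta_k-\tau e\|^2$ and $J_k=\langle\nabla F(\Delta_k),\Delta_k-\tau e\rangle$. By (F1),
$$d_k-d_{k+1}=2\alpha J_k-\alpha^2\|\nabla F(\Delta_k)\|^2\ge\max\big\{\alpha J_k,\ 2\alpha(F(\Delta_k)-\min F)\big\}\ge0 .$$
In particular $d_m\le d_0$, so $\|\Delta\|\le2\tau\|e\|$.

Since $\nabla F(0)=-\nabla h_B$, we have $J_0=\tau\langle\nabla h_B,e\rangle$. GD does not increase $F$, so $F(\Delta_k)\ge F(\Delta)$. Therefore
$$d_0-d_m\ge\alpha\max\big\{\tau\langle\nabla h_B,e\rangle,\ 2m(F(\Delta)-\min F)\big\}.$$
The claim follows from the identity $\|e\|^2-\|e-\Delta\|^2=(1/\tau-1)\|\Delta\|^2+(d_0-d_m)/\tau$. ∎

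### C.1 Proof of Theorem 4.1

**(a)** Apply Lemma C.1, with $\mathbb E\langle\nabla h_B,e\rangle=\langle\nabla h,e\rangle\ge\mu_\theta\|e\|^2$.

**(b)** Choose $\varrho\in(1,\kappa a/a')$. Then $g=(L,\mu\varrho)$ satisfies $a'g_2<ag_1$.

In the recursion for $V(K_0,g)$, write $K_0v_k=(s_k,s_k)$. The $s_k$ are the GD iterates on $\frac12[\psi(s,g_1)+\psi(s,g_2)]$. Its derivative is negative at $0$ and nonnegative at $ag_1$. By (F2), $s_k$ converges to a point $s$ with
$$\psi'(s,g_2)=-\psi'(s,g_1)=:\beta .$$
If $\beta\le0$, then $s\le a'g_2<ag_1$. This gives $\psi'(s,g_1)<0$, so $\beta>0$, a contradiction. Hence $\beta>0$, and with $r=(1,\varrho)$,
$$\langle r,v_{k+1}-v_k\rangle\to-c(\varrho-1)\beta<0 .$$
So $\langle r,v_m\rangle\to-\infty$, and (4) holds for all large $m$. ∎

### C.2 Proof of Theorem 4.2

**Upper bound.** We claim that $\phi_\kappa(\sigma)\ge-\sigma+\sigma^2/(1+\kappa)$. For $\sigma\le1$ this holds because $\phi_\kappa(\sigma)=-\sigma+\sigma^2/2$. Both sides are symmetric about $(1+\kappa)/2$, so it holds for $\sigma\ge\kappa$. In between, the left side is constant and the right side is convex.

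With our choice of $\eta$, this gives $\psi(s,\eta g)/\eta\ge-gs+Ls^2$, which also holds for $g=0$. Hence
$$F(\Delta)\ge-\langle\nabla h_B,\Delta\rangle+L\,\Delta^\top\Sigma_B\Delta\ge h_B(\theta-\Delta)-h_B(\theta).\tag{9}$$

**One step.** Condition on the current iterate and write $h=h(\theta)$. Let $\xi=\nabla h_B-\nabla h$ and $Z=\max\{0,\lambda_{\max}(\Sigma-2\Sigma_B)\}$. Smoothness gives $h(\theta_+)\le h-\langle\nabla h,\Delta\rangle+\frac L2\Delta^\top\Sigma\Delta$. By (9) and Young's inequality,
$$h(\theta_+)\le h+F(\Delta)+\frac{\eta b}{4R^2}\|\xi\|^2+\Big(\frac{R^2}{\eta b}+\frac{LZ}2\Big)\|\Delta\|^2.\tag{10}$$

Let $\bar g^2=\frac1n\sum_ig_i^2$. Strong convexity of the $\ell_i$ gives $\bar g^2\ge2\mu h$. By Lemma C.1, $\mathbb E\min F=-\eta\bar g^2/2$. Sampling without replacement gives $\mathbb E\|\xi\|^2\le R^2\bar g^2/b$. So
$$\mathbb E\Big[\min F+\frac{\eta b}{4R^2}\|\xi\|^2\Big]\le-\frac{\eta\bar g^2}4\le-\frac h{2\kappa(1+\kappa)}.\tag{11}$$

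**Controlling $Z$.** For $0<\lambda\le R^2$, apply (F4) to
$$Y_i=(\Sigma+\lambda I)^{-1/2}(x_ix_i^\top+\lambda I)(\Sigma+\lambda I)^{-1/2},$$
with $U=2R^2/\lambda$. Outside the event in (F4), we have $\Sigma_B+\lambda I\succeq\frac12(\Sigma+\lambda I)$, so $Z\le\lambda$. Hence
$$\Pr[Z>\lambda]\le d\exp\big(-b\lambda/(16R^2)\big).$$
This holds for all $\lambda>0$, because $Z\le R^2$. Taking traces in $\mu_\theta I\preceq L\Sigma$ gives $d\le\kappa_\theta$.

Set $\lambda_0=32R^2\ln(16\kappa_\theta)/b$. Integrating the tail gives $\mathbb E(Z-\lambda_0)_+\le R^2/(16\kappa_\theta)$. Here $\tau=1/(1+\kappa)$, and Lemma C.1 gives $\|\Delta\|^2\le4\tau^2\|e\|^2\le8\tau^2h/\mu_\theta$. Therefore
$$\frac L2\,\mathbb E\big[(Z-\lambda_0)_+\|\Delta\|^2\big]\le\frac{\tau^2h}4\le\frac h{4\kappa(1+\kappa)}.\tag{12}$$

**Lyapunov function.** Put
$$A=\frac{LR^2}{2m}+\frac{17LR^2\ln(16\kappa_\theta)}b,\qquad\Psi=h+A\|e\|^2 .$$
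Since $\ln16>2$, we have $\kappa A\ge R^2/(\eta b)+L\lambda_0/2$. Lemma C.1, with $1/\tau-1=\kappa$ and $\eta/\tau=1/L$, then gives
$$A\big(\|e\|^2-\|e_+\|^2\big)\ge\Big(\frac{R^2}{\eta b}+\frac{L\lambda_0}2\Big)\|\Delta\|^2+F(\Delta)-\min F.$$
Combining this with (10), (11) and (12),
$$\mathbb E\Psi_+\le\Psi-\frac h{4\kappa(1+\kappa)}\le\Psi-\frac h{8\kappa^2}.$$
Finally, $h\le\Psi\le(1+2A/\mu_\theta)h=Nh$. So $\mathbb E\Psi_+\le(1-\frac1{8\kappa^2N})\Psi$, and recursing proves the bound.

For $b=n$, inequality (9) gives $h(\theta_+)\le h+F(\Delta)$ directly. The same argument then works with $A=LR^2/(2m)$. ∎

### C.3 Proof of Proposition 4.3

By Theorem 4.1, $\kappa a$ minimizes $\phi$, so $\phi(\kappa a)<0$.

Take $d=1$, all $x_i=1$ and $\ell_i(z)=Lz^2/2$. At any $\theta\neq0$, the displacement $\Delta=\kappa a\eta_tL\theta$ has $F(\Delta)<0$. The surrogate is an upper bound, so this displacement strictly decreases the loss. This forces $\kappa a\eta_tL<2$.

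Now keep the features and take $\ell_i(z)=\mu z^2/2$. The update is $\theta_{t+1}=(1-\eta_t\sigma_m\mu)\theta_t$. By (F2), $\eta_t\sigma_m\mu\le a\eta_t\mu<2/\kappa^2$, which proves the claim. ∎
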